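# Sharp worst-case loss from limiting the number of sample points in fully-linear models based on inexact function values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a derivative-free method can lose by building its model from only $p$ of its stored sample points. The objective function on $\mathbb R^n$, $n\ge2$, has a 1-Lipschitz gradient, and each stored value carries its own error bound. The loss is the factor by which the best guaranteed gradient error at the current point grows when all but the best $p$ points are discarded.

Kurokawa showed that $n+1$ well-placed points with errors $O(\Delta^2)$ yield a fully-linear model on a ball of radius $\Delta$. Finiteness principles for Whitney's extension problem imply that a subset of size exponential in $n$ loses only a factor depending on $n$. Neither result gives the loss for the sizes used in practice.

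We find its order for every $p\ge n+1$. Suppose that the stored points together guarantee a gradient error of at most $\Delta$, and that no error bound is below $\Delta^2/R$. We give explicit integers $n+1=N_1\le N_2\le\dots\le N_{2n-3}=3\cdot2^{n-2}$ such that, for $N_j\le p<N_{j+1}$ and large $R$, the worst-case loss is $R^{1/j}$ up to factors depending only on $n$. For larger $p$ it is bounded. When $n\ge8$, the customary sizes $n+1$, $2n+1$ and $(n+1)(n+2)/2$ have losses of order $R$, $R^{1/2}$ and $R^{1/4}$. For data in a ball of radius $\Delta$, under the same restriction on the error bounds, we also obtain the sharp loss in the $C^{1,1}$ finiteness principle when the tested subsets are too small.

## Contents

1. Introduction
2. Framework for certifying a model from stored sample points
3. Selection of sample points with the smallest order of loss
4. Construction of sample sets that attain the loss
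5. The flattest model compatible with pointwise errors
6. Concluding Remarks

## 1 Introduction

This paper aims to determine what a derivative-free method gives up when it limits the number of sample points behind its model. Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$

and place the current iterate at the origin. We work in the following situation.

**(T1)** The gradient $\nabla f$ is unavailable, but it is Lipschitz continuous on $\mathbb R^n$ with a known constant. We scale $f$ so that this constant is 1.

**(T2)** For each point $y$ of a finite set $E$, a value $\hat f_y$ and an accuracy $\nu_y\ge0$ with $|\hat f_y-f(y)|\le\nu_y$ are stored. Nothing else is known about the errors.

**(T3)** At most $p$ of these points may be used to build the model and to justify its quality.

Derivative-free trust-region methods rely on *fully-linear* models, whose gradient error is $O(\Delta)$ and whose value error is $O(\Delta^2)$ on a ball of radius $\Delta$ [5]. Wild *et al.* [18] certify this property by searching the stored points for $n+1$ that are sufficiently affinely independent. Kurokawa [11] extended the certificate to (T2), requiring accuracies $O(\Delta^2)$ at those points, and derived a globally convergent method with dynamic accuracy. His certificate uses only $n+1$ points even when many more enter the model. Later analyses refine the error constants for a given well-poised set [3, 4, 15]. Davydov and Schaback [6] select sparse differentiation formulas by minimizing a bound obtained from a Taylor expansion at one point.

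These works give sufficient conditions. We ask the converse question: *if the stored values as a whole justify a fully-linear model, how well can $p$ of them do so?*

The answer can be disappointing. For small $\tau>0$, evaluate $f:\mathbb R^3\to\mathbb R$ with accuracy $\tau$ at the six points

$$le_1,\qquad (l+\sqrt\tau)e_1,\qquad (l-\sqrt\tau)e_1+\tau e_{l+1}\qquad(l=1,2).\tag{1.2}$$

They lie within $\tau$ of a line, yet they determine $\nabla f(0)$ with error $O(1)$. Any five of them leave an uncertainty of order at least $\tau^{-1/2}$. Both claims are special cases of Section 4.

In (1.2) the values are much more accurate than the radius $\Delta\approx1$ calls for. Dynamic accuracy naturally produces such values: one computed while the radius was $\Delta'<\Delta$ has an error bound of order $\Delta'^2$. We measure this surplus by a number $R\ge1$ such that $\nu_y\ge\Delta^2/R$ for all $y$.

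In this work, we prove that among the sets of this kind that guarantee a gradient error of at most $\Delta$, the worst loss caused by (T3) has order $R^{1/j}$ for large $R$. The integer $j$ is determined by $N_j(n)\le p<N_{j+1}(n)$, where

$$N_1(n)=n+1,\qquad N_2(n)=\max\{n+1,\,2n-2\},\qquad N_{j+2}(n)=\max_{2\le d\le n}(n-d+1)N_j(d).\tag{1.3}$$

The sequence stops growing at $3\cdot2^{n-2}$, and from that size on the loss is bounded. The constants in these statements depend on $n$.

The closest earlier results concern Whitney's extension problem. Shvartsman [16] and Brudnyi and Shvartsman [2] showed that, for exact data, the least $C^{1,1}$ norm of an interpolant is determined up to a constant by subsets of $3\cdot2^{n-1}$ points, and that this number is sharp. Fefferman [7] proved a finiteness principle with pointwise error bounds, for which Shvartsman [17] obtained the size $2^{n+1}$; see also Bierstone and Milman [1]. Fefferman and Israel [8] gave an algorithm that approximates the set of possible derivatives of an interpolant. Our bounded-loss statement is the counterpart for gradients of Shvartsman's number, and we include it to complete the range of $p$. The contribution is the exact exponent at every smaller size, which to our knowledge has not been studied.

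Several ideas come from this literature. The passage to Lipschitz vector fields constrained by pairs of points is that of [2]. Reducing to boundedly many points and then exploiting their cluster structure follows [1, 17]. Our recursion for lattices is a polar form of the recursion for convex sets in [7, 9]. Nested, nearly degenerate clusters are also the idea behind the sharpness examples in [2, 16]. What we add is a count that is exact for each number of available length scales, together with matching examples.

Section 2 sets up the framework. Section 3 states the main theorem and proves its upper bounds, and Section 4 proves the lower bound. Section 5 transfers both to the finiteness principle, and Section 6 discusses limitations.

As for notation, $\|\cdot\|$ is the Euclidean norm, $B(0;\Delta)$ is a closed ball, $e_l$ is a coordinate vector, and $|S|$ is the cardinality of $S$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

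## 2 Framework for certifying a model from stored sample points

In this section, we define what a sample set certifies, recall two extension theorems, and describe the numbers (1.3). A *sample set* is a finite set $E\subset\mathbb R^n$ with accuracies $\nu_y\ge0$. Its subsets inherit their accuracies.

### 2.1 The certified radius and fully-linear models

**Definition 2.1.** For $S\subset E$, let $\Phi(S)$ be the set of functions $\phi:\mathbb R^n\to\mathbb R$ that have a 1-Lipschitz gradient and satisfy $|\phi(y)|\le\nu_y$ on $S$. Put

$$\delta(S)=\sup_{\phi\in\Phi(S)}\|\nabla\phi(0)\|\in(0,\infty],\qquad \delta_p(E)=\min_{S\subset E,\ |S|\le p}\delta(S).$$

We call $\delta(S)$ the *certified radius* of $S$. When $\delta(E)<\infty$, we call $\delta_p(E)/\delta(E)$ the *loss*.

Replacing $(y,\nu_y)$ by $(y/a,\nu_y/a^2)$ divides all certified radii by $a$. In the language of optimal recovery [13], $\delta(S)$ is the intrinsic error of the data. The next proposition relates it to fully-linear models.

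**Proposition 2.1.** *Assume (T1) and (T2), and let $S\subset E$.*

1. *Every rule that estimates $\nabla f(0)$ from the values on $S$ has worst-case error at least $\delta(S)$.*
2. *Suppose that $\delta(S)\le\Delta$. Let a model $m$ have an $\ell$-Lipschitz gradient and satisfy $|m(y)-\hat f_y|\le\nu_y$ on $S$. Then, on $B(0;\Delta)$,*
$$\|\nabla f-\nabla m\|\le2(2+\ell)\Delta,\qquad |f-m|\le C(2+\ell)\Delta^2.$$

**Proof.** For $\phi\in\Phi(S)$, the values $\hat f_y=0$ are compatible with both $f=\phi$ and $f=-\phi$. This proves part 1.

For part 2, the function $\phi=(f-m)/(2+\ell)$ belongs to $\Phi(S)$. Hence $\|\nabla\phi(x)\|\le\Delta+\|x\|$, which gives the gradient bound.

Fix a function $\psi$ supported in the unit ball, with 1-Lipschitz gradient, $|\psi|\le1$ and $\|\nabla\psi(0)\|=c>0$. Put $s=2\Delta/c$. The function $s^2\psi(\cdot/s)$ has a gradient of norm $2\Delta$ at the origin, so it is not in $\Phi(S)$. Thus some $y\in S$ satisfies $\|y\|\le s$ and $\nu_y<s^2$. Integrating $\nabla\phi$ from this point gives the value bound. ∎

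A model as in part 2 always exists with $\ell=1$, since $f$ is one. Therefore $\delta(S)$ is, up to a constant factor, the best gradient error that $S$ can guarantee.

### 2.2 Two consequences of known extension theorems

We use the following published results.

**Theorem 2.2 (Whitney–Glaeser; see [10, 12]).** *Let $X\subset\mathbb R^n$ be finite, and let affine functions $L_y$, $y\in X$, satisfy*
$$|L_y(y)-L_z(y)|\le M\|y-z\|^2,\qquad\|\nabla L_y-\nabla L_z\|\le M\|y-z\|\qquad(y,z\in X).$$
*Then some function on $\mathbb R^n$ with a $CM$-Lipschitz gradient has first-order Taylor polynomial $L_y$ at every $y\in X$.*

**Theorem 2.3 ([9, Theorem 1.2]).** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. If the restriction of $F$ to every set of at most $2^n$ points has a 1-Lipschitz selection, then $F$ has a $C$-Lipschitz selection.*

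By the mean value theorem, every $\phi\in\Phi(S)$ satisfies

$$|\nabla\phi(x)\cdot(y-z)|\le\nu_y+\nu_z+\max\{\|x-y\|,\|x-z\|\}\,\|y-z\|\tag{2.1}$$

for $y,z\in S$ and $x\in\mathbb R^n$. The next lemma is a converse.

**Lemma 2.4 (cf. [2]).** *Let $K>0$, and suppose that $G:E\cup\{0\}\to\mathbb R^n$ satisfies*

$$\|G(y)-G(z)\|\le K\|y-z\|\qquad(y,z\in E\cup\{0\}),\tag{2.2}$$

$$|G(y)\cdot(y-z)|\le K(\nu_y+\nu_z+\|y-z\|^2)\qquad(y,z\in E).\tag{2.3}$$

*Then $\|G(0)\|\le CK\delta(E)$.*

**Proof.** We may assume that $K=1$ and $E\neq\emptyset$. Go through $E$ in order of nondecreasing $\nu_y$, and keep $y$ if $\|y-z\|^2>\nu_y$ for every point $z$ already kept. Let $X$ be the set of kept points, and put $L_y(x)=G(y)\cdot(x-y)$ for $y\in X$. Distinct $y,z\in X$ satisfy $\nu_y+\nu_z\le2\|y-z\|^2$. Hence the hypotheses of Theorem 2.2 hold on $X$ with $M=3$.

If $0\notin X$, let $y_0$ be a point of $X$ nearest to the origin, and put $L_0(x)=L_{y_0}(0)+G(0)\cdot x$. For $y\in X$ we have $\|y-y_0\|\le2\|y\|$, so

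$$|L_0(0)-L_y(0)|\le3\|y-y_0\|^2+\|y-y_0\|\,\|y_0\|\le14\|y\|^2.$$

Together with (2.2), this gives the hypotheses on $X\cup\{0\}$ with $M=15$.

We obtain a function $\phi$ that has a $C$-Lipschitz gradient, vanishes on $X$, and satisfies $\nabla\phi=G$ on $X\cup\{0\}$. For $y\in E\setminus X$, there is $z\in X$ with $\nu_z\le\nu_y$ and $\|y-z\|^2\le\nu_y$. Then

$$|\phi(y)|\le|G(z)\cdot(y-z)|+C\|y-z\|^2\le C\nu_y.$$

Thus $\phi/C\in\Phi(E)$. ∎

Next, we reduce the problem to sets of bounded size.

**Lemma 2.5.** *Every sample set $E$ has a subset $E'$ with $|E'|\le n2^{n+1}$ and $\delta(E')\le C\delta(E)$.*

**Proof.** Assume that $\delta(E)<\infty$. Fix a coordinate $l$ and a number $t>0$. Suppose that every $S\subset E$ with $|S|\le2^{n+1}$ admits $\phi_S\in\Phi(S)$ with $\partial_l\phi_S(0)\ge t$. Let $D$ be a closed ball containing the finitely many vectors $\nabla\phi_S(x)$, $x\in E\cup\{0\}$.

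Consider the set $(E\times E)\cup\{*\}$. Locate $(y,z)$ at $y$ and $*$ at the origin, and take the distance between locations as a pseudometric. Put

$$F(y,z)=\{g\in D:|g\cdot(y-z)|\le\nu_y+\nu_z+\|y-z\|^2\},\qquad F(*)=\{g\in D:g_l\ge t\}.$$

Any $2^n$ elements involve a set $S$ of at most $2^{n+1}$ sample points. By (2.1), $\nabla\phi_S$ provides a 1-Lipschitz selection on them. Theorem 2.3 gives a $C$-Lipschitz selection on the whole space, and this selection depends only on the location. Lemma 2.4 then yields $t\le C\delta(E)$.

Take $t$ to be twice this bound. Then some $S_l$ with $|S_l|\le2^{n+1}$ satisfies $|\partial_l\phi(0)|<t$ for all $\phi\in\Phi(S_l)$, where we have used the symmetry of $\Phi(S_l)$. The set $E'=\bigcup_lS_l$ has the required properties. ∎

### 2.3 The assumption and the critical sizes

**Assumption 2.1.** *The sample set $E$ and the numbers $\Delta>0$ and $R\ge1$ satisfy the following conditions.*

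**(A1)** *Either $\delta(E)\le\Delta$ or $E\subset B(0;\Delta)$.*

**(A2)** *$\nu_y\ge\Delta^2/R$ for all $y\in E$.*

The first alternative in (A1) is the case discussed in the introduction. The second is needed in Section 5. The accuracies may vary arbitrarily above the bound in (A2).

Define $N_j(k)$ by (1.3) for $j\ge1$ and $k\ge2$, and put $N_j(0)=0$ and $N_j(1)=2$. Let $\pi(s,l)$ be the largest product of $l$ positive integers with sum $s$. It is attained when the factors differ by at most one.

**Lemma 2.6.** *The numbers $N_j(k)$ are nondecreasing in $j$ and in $k$. For $1\le l\le k-1$,*

$$N_{2l-1}(k)=\pi(k+l,l),\qquad N_{2l}(k)=\max\{\pi(k+l,l),\ 2\pi(k+l-2,l)\}.\tag{2.4}$$

*For $k\ge2$ we have $N_j(k)\le3\cdot2^{k-2}$, with equality when $j\ge2k-3$.*

**Proof.** Monotonicity in $k$ is clear from (1.3). Since $N_3(k)\ge\max\{k+1,3(k-1)\}$, we have $N_1\le N_2\le N_3$. Monotonicity in $j$ follows by induction.

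Unrolling (1.3) expresses $N_{2l-1}(k)$ as the maximum of $(d+1)c_1\cdots c_{l-1}$ over integers $d\ge2$ and $c_i\ge1$ with $d+\sum(c_i-1)=k$. These $l$ factors have sum $k+l$. Conversely, any $l$ positive integers with sum $k+l\ge2l+1$ include one that is at least 3. This proves the first formula. Replacing $d+1$ by $\max\{d+1,2(d-1)\}$ proves the second.

The upper bound holds for $j=1,2$, and the recursion preserves it because $k-d+1\le2^{k-d}$. Finally, $N_{2k-3}(k)=\pi(2k-1,k-1)=3\cdot2^{k-2}$. ∎

## 3 Selection of sample points with the smallest order of loss

We can now state the main result. By Lemma 2.6, it covers every $p\ge n+1$.

**Theorem 3.1.** *Let $n\ge2$. There are positive constants $c,C,R_0$, depending only on $n$, with the following properties.*

1. *If $N_j(n)\le p<N_{j+1}(n)$ and Assumption 2.1 holds, then*
$$\delta_p(E)\le CR^{1/j}\delta(E).$$
2. *For the same $p$ and $j$, and for all $\Delta>0$ and $R\ge R_0$, there is a sample set with $0\in E\subset B(0;\Delta)$ and all accuracies equal to $\Delta^2/R$ such that*
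$$\delta(E)\le\Delta,\qquad\delta_p(E)\ge cR^{1/j}\Delta.$$
3. *If $p\ge3\cdot2^{n-2}$, then $\delta_p(E)\le C\delta(E)$ for every sample set.*

For example, (2.4) gives the following exponents of $R$ when $n=8$.

| $p$ | 9–13 | 14–24 | 25–31 | 32–47 | 48–53 | 54–80 | 81–107 | 108–143 | 144–191 | $\ge192$ |
|---|---|---|---|---|---|---|---|---|---|---|
| exponent | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/8 | 1/10 | 1/12 | 0 |

The next corollary concerns the sizes used for linear interpolation, in Powell's NEWUOA [14], and for quadratic interpolation.

**Corollary 3.2.** *Let $n\ge8$ and $R\ge R_0$. Under Assumption 2.1, the worst-case losses for $p=n+1$, $p=2n+1$ and $p=(n+1)(n+2)/2$ are respectively $R$, $R^{1/2}$ and $R^{1/4}$, up to factors depending only on $n$.*

**Proof.** For $n\ge8$ we have $N_1(n)=n+1<N_2(n)=2n-2\le2n+1<3n-3\le N_3(n)$. Moreover,

$$N_4(n)\le\max\Big\{\frac{(n+2)^2}4,\frac{n^2}2\Big\}\le\frac{(n+1)(n+2)}2<\frac{(n+1)(n+4)^2}{27}\le\pi(n+3,3)=N_5(n).\qquad∎$$

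The rest of this section proves parts 1 and 3. If a loss $K$ is allowed, distances that agree within a factor $K$ need not be distinguished. When $K=R^{1/j}$, only about $j/2$ length scales then remain between $\Delta/\sqrt R$ and $\Delta$. We shall show that each scale costs one application of the recursion (1.3).

### 3.1 Orders of magnitude and lattices

The proof is by contradiction and concerns a sequence of sample sets. A standard device lets us treat orders of magnitude along this sequence by linear algebra.

Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Let $\mathbb F$ be the set of real sequences, two of which are identified when they agree on a set in $\mathcal U$. With termwise operations, $\mathbb F$ is an ordered field containing $\mathbb R$. Its positive elements have roots of all orders, so the Euclidean norm is defined on $\mathbb F^k$. Finitely many inequalities hold in $\mathbb F$ exactly when they hold termwise on a set in $\mathcal U$.

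For $a,b\ge0$ in $\mathbb F$, write $a\lesssim b$ if $a\le Mb$ for some real $M$. Write $b\ll a$ if this fails, and $a\asymp b$ if $a\lesssim b\lesssim a$. Put

$$\mathcal B=\{a:|a|\lesssim1\},\qquad\mathcal I=\{a:|a|\ll1\}.$$

Then $\mathcal I$ is an ideal of the ring $\mathcal B$, the quotient $\mathcal B/\mathcal I$ is $\mathbb R$, and every element of $\mathcal B\setminus\mathcal I$ is invertible in $\mathcal B$.

A *lattice* is the set of all linear combinations, with coefficients in $\mathcal B$, of finitely many vectors of $\mathbb F^k$. For a lattice $A$ and $\lambda>0$, define its truncation by

$$A[\lambda]=\{v\in A:\|v\|\lesssim\lambda\}.$$

**Lemma 3.3.** *Let $A\subset\mathbb F^k$ be a lattice.*

1. *$A$ has an orthogonal basis, that is, a generating family of nonzero, mutually orthogonal vectors $a_1,\dots,a_d$.*
2. *$A[\lambda]$ is the lattice generated by the vectors $\min\{1,\lambda/\|a_l\|\}a_l$.*
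3. *$A/\mathcal IA$ is a real vector space of dimension $d\le k$. A family in $A$ generates $A$ if and only if its image spans $A/\mathcal IA$.*

**Proof.** Take a longest generator $a_1$, and subtract from the other generators their components along $a_1$. The coefficients used have absolute value at most 1, so the lattice is unchanged. Repeating this step proves part 1. Part 2 follows from $\|\sum c_la_l\|\asymp\max_l|c_l|\|a_l\|$.

The basis identifies $A/\mathcal IA$ with $\mathbb R^d$. If the image of a family spans this space, then some $d$ of its members have a coefficient matrix whose determinant is not in $\mathcal I$. That matrix is invertible over $\mathcal B$, so these members generate $A$. The converse is clear. ∎

### 3.2 Selection within a hierarchy of clusters

Let $E\subset\mathbb F^n$ be finite, and let $\hat\nu_y\ge0$ be given for $y\in E$. Fix radii

$$r_0\gg r_1\gg\dots\gg r_J>0.$$

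The relation $\|y-z\|\lesssim r_i$ is an equivalence relation on $E\cup\{0\}$. We call its classes *$i$-clusters*. For distinct $y,z\in E$, put

$$w_i(y,z)=\hat\nu_y+\hat\nu_z+r_i\|y-z\|,\qquad b_i(y,z)=\frac{y-z}{w_i(y,z)}.$$

If $S\subset E$ lies in one $i$-cluster, let $P_i(S)$ be the lattice generated by the vectors $b_i(y,z)$ with $y,z\in S$. Define

$$A_J(S)=P_J(S),\qquad A_i(S)=P_i(S)+\sum_QA_{i+1}(S\cap Q)[1/r_i]\quad(i<J),\tag{3.1}$$

where $Q$ runs over the $(i+1)$-clusters. Sets with fewer than two points have the zero lattice.

Informally, $v\in A_i(S)$ means that the values on $S$ bound the error in $v\cdot\nabla f$ throughout the cluster. A long vector is an accurately known directional derivative. The truncation reflects that moving a distance $r_i$ destroys any accuracy better than $r_i$.

The lattice $A_i(S)$ increases with $S$, and all its elements have norm $\lesssim1/r_i$. Since $\max\{w_{i+1}(y,z),r_i\|y-z\|\}\asymp w_i(y,z)$, downward induction gives $A_i(\{y,z\})=P_i(\{y,z\})$. For two points in one $(i+1)$-cluster, it also gives

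$$A_{i+1}(\{y,z\})[1/r_i]=P_i(\{y,z\}).\tag{3.2}$$

The following selection lemma is the main step.

**Lemma 3.4.** *Let $j\in\{2J+1,2J+2\}$. If $j=2J+1$, suppose also that $\hat\nu_y\ge r_J^2$ for all $y$. Let $S\subset E$ lie in one $i$-cluster, and let $T:\mathbb F^n\to\mathbb F^k$ be a linear map such that*

$$Tv\notin\mathcal I\,TA_i(S)\quad\text{whenever }v\in A_i(S)\text{ and }\|v\|\asymp1/r_i.\tag{3.3}$$

*Then there is $S'\subset S$ with $|S'|\le N_{j-2i}(k)$ and $TA_i(S')=TA_i(S)$.*

**Proof.** We use downward induction on $i$, for all $k$, $S$ and $T$ simultaneously. Put

$$W=TA_i(S)/\mathcal I\,TA_i(S),$$

and let $\bar v\in W$ denote the image of $v\in A_i(S)$. Then $\dim W\le k$, and (3.3) says that vectors of norm $\asymp1/r_i$ have nonzero images. By Lemma 3.3, it suffices to find a small $S'$ such that the image of $A_i(S')$ is $W$. If $W=\{0\}$, take $S'=\emptyset$. Otherwise there are two cases, of which only the first can occur when $i=J$.

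**Case 1: the image of $P_i(S)$ is $W$.** Choose $S'\subset S$ minimal under inclusion such that the image of $P_i(S')$ is $W$. We omit the subscript $i$ from $w$ and $b$. By minimality, any family of pairs from $S'$ whose vectors have images spanning $W$ must cover $S'$.

The weight $w$ satisfies the triangle inequality. Hence, for distinct $x,y,z$,

$$w(x,y)\lesssim w(x,z)\quad\Longrightarrow\quad b(x,z)\in\mathcal B\,b(x,y)+\mathcal B\,b(y,z).\tag{3.4}$$

Let $\{y,y'\}$ be a pair in $S'$ of smallest weight. Suppose first that

$$w(y,z)\lesssim w(z,z')\quad\text{for all distinct }z,z'\in S'\setminus\{y\}.\tag{3.5}$$

By (3.4), the pairs containing $y$ generate $P_i(S')$. At most $k$ of them suffice to span $W$, so $|S'|\le k+1$.

Condition (3.5) always holds if $i=J$ and $j=2J+1$. Indeed, in that case $w(z,z')\asymp\hat\nu_z+\hat\nu_{z'}$ for every pair, and $\hat\nu_y\le w(y,y')\le w(z,z')$.

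Now suppose that (3.5) fails, so that $j-2i\ge2$. Among the ordered pairs $(z,z')$ in $S'\setminus\{y\}$ with $w(z,z')\ll w(y,z)$, choose one of smallest weight. Then

$$w(y,y')\le w(z,z')\ll w(y,z)\asymp w(y,z'),$$

and so the four points are distinct. No point $x\in S'\setminus\{z'\}$ has $w(z',x)<w(z',z)$, since such a point would differ from $y$ and make $(z',x)$ a better choice. Thus $z$ is a nearest neighbor of $z'$ for the weight $w$, just as $y$ is of $y'$. By (3.4), the lattice $P_i(S')$ is generated by

$$b(y,y'),\qquad b(z,z'),\qquad\text{and the vectors of the pairs in }S'\setminus\{y',z'\}.$$

Since $\hat\nu_y,\hat\nu_z\le w(z,z')\ll w(y,z)$, we have $\|b(y,z)\|\asymp1/r_i$. Its image in $W$ is therefore nonzero. Extend this image to a basis of $W$ using the displayed generators. The corresponding pairs cover $S'$, so they include $\{y,y'\}$ and $\{z,z'\}$ as well as $\{y,z\}$. These three pairs cover only four points. Consequently,

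$$|S'|\le4+2(k-3)=2k-2\le N_2(k)\le N_{j-2i}(k).$$

**Case 2: the image of $P_i(S)$ is not $W$.** Put $\lambda=1/r_i$ and $N=N_{j-2i-2}$. For $Z\subset S$ lying in one $(i+1)$-cluster, let $U(Z)\subset W$ be the image of $A_{i+1}(Z)[\lambda]$. Call $Z$ a *block* if

$$|Z|\le N(\dim U(Z)).$$

We claim that, for every $(i+1)$-cluster $Q$, the space $U(S\cap Q)$ is contained in the sum of the spaces $U(Z)$ of all blocks.

If not, there are a real linear form $\xi$ on $W$ that vanishes on the spaces of all blocks and a vector $v\in A[\lambda]$, where $A=A_{i+1}(S\cap Q)$, such that $\xi(\bar v)\ne0$. By prescribing values on a basis of $TA_i(S)$ and composing with $T$, we obtain an $\mathbb F$-linear form $g$ on $\mathbb F^n$ with

$$g(u)-\xi(\bar u)\in\mathcal I\qquad(u\in A_i(S)).$$

Take an orthogonal basis of $A$. Let $a_1,\dots,a_q$ be its members of norm $\gg\lambda$, and let $\Pi$ be the orthogonal projection onto their span. Then

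$$\|u-\Pi u\|\lesssim\lambda\qquad(u\in A).\tag{3.6}$$

If $u\in A$ has norm $\asymp1/r_{i+1}$, then so does $\Pi u$, whereas all elements of $\mathcal I\,\Pi A$ have norm $\ll1/r_{i+1}$. Therefore the maps $\Pi$ and $(\Pi,g)$ satisfy (3.3) at level $i+1$, for $S\cap Q$ and all its subsets. Their target spaces have dimensions $q$ and $q+1$. Applying the induction hypothesis twice, we obtain $Z_2\subset Z_1\subset S\cap Q$ with

$$|Z_1|\le N(q+1),\qquad(\Pi,g)A_{i+1}(Z_1)=(\Pi,g)A,$$

$$|Z_2|\le N(q),\qquad\Pi A_{i+1}(Z_2)=\Pi A.$$

For $l\le q$, choose $v_l\in A_{i+1}(Z_2)$ with $\Pi v_l=a_l$. The vector $\lambda v_l/\|a_l\|$ belongs to $A_{i+1}(Z_2)[\lambda]$. By (3.6), it differs from $\lambda a_l/\|a_l\|$ by a vector of norm $\ll\lambda$. Every nontrivial real combination of these $q$ vectors thus has norm $\asymp\lambda$. By (3.3), their images in $W$ are independent. Hence $\dim U(Z_2)\ge q$, the set $Z_2$ is a block, and $\xi$ vanishes on $U(Z_2)$.

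Next, choose $v'\in A_{i+1}(Z_1)$ with $\Pi v'=\Pi v$ and $g(v')=g(v)$. By (3.6), $\|v'\|\lesssim\lambda$. Moreover, $\xi(\bar v')=\xi(\bar v)\ne0$. Thus $U(Z_1)$ strictly contains $U(Z_2)$, and $\dim U(Z_1)\ge q+1$. This makes $Z_1$ a block on whose space $\xi$ does not vanish. The contradiction proves the claim.

By (3.1) and the claim, $W$ is spanned by the images of the vectors $b_i(y,z)$ and the spaces of the blocks. Let $d$ be the largest dimension of the space of a block. If $d\le1$, every block has at most two points, and (3.2) puts us in Case 1. Hence $2\le d\le k$.

Start with a block whose space has dimension $d$. Add pairs or blocks, each increasing the dimension spanned, until $W$ is reached. At most $k-d$ additions are needed, and each set used has at most $N(d)$ points. Their union $S'$ satisfies

$$|S'|\le(k-d+1)N(d)\le N_{j-2i}(k),$$

and the image of $A_i(S')$ is $W$. ∎

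### 3.3 Proof of the upper bounds

**Proof of parts 1 and 3 of Theorem 3.1.** In part 3 it suffices to take $p=3\cdot2^{n-2}$, so only finitely many values of $p$ are involved. Put $\kappa=R^{1/j}$ for part 1 and $\kappa=1$ for part 3.

*Step 1: a sequence of counterexamples.* If the assertion fails for some $p$, there is a sequence of sample sets, indexed by $\Lambda=1,2,\dots$, with

$$\sigma:=\delta(E)<\infty,\qquad\delta_p(E)>\Lambda^3\kappa\sigma.$$

In part 1, replace $\Delta$ by $\min\{\Delta,\sigma\}$, which preserves Assumption 2.1. In part 3, put $\Delta=\sigma$. After scaling, $\Delta=1$ and $\sigma\ge1$, and either $\sigma=1$ or $E\subset B(0;1)$.

Replace $E$ by the subset from Lemma 2.5, keeping the number $\sigma$. This does not decrease $\delta_p(E)$, and now $\delta(E)\le C\sigma$. Pass to a subsequence on which $|E|$ is constant, and enumerate the points. The sequence becomes a finite set $E\subset\mathbb F^n$, and all parameters become elements of $\mathbb F$, with $\Lambda\gg1$.

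For every $S\subset E$ with $|S|\le p$, choose termwise a function $\phi_S\in\Phi(S)$ with

$$\|\nabla\phi_S(0)\|\ge\Lambda^3\kappa\sigma.\tag{3.7}$$

Its gradients on $E\cup\{0\}$ are vectors of $\mathbb F^n$. They satisfy the Lipschitz condition and (2.1).

*Step 2: the hierarchy.* Let $Q_0$ denote the 0-cluster of the origin. We choose radii $r_i$, numbers $K\ge1$ and $t$, and accuracies with $\nu_y\le\hat\nu_y\lesssim K\nu_y$. We require that the hypothesis on $j$ in Lemma 3.4 holds, that $N_j(n)\le p$, and that the following conditions hold for distinct $y,z\in E\cup\{0\}$.

- **(H1)** $r_0\ll t$ and $K\sigma\ll t\le\Lambda^3\kappa\sigma$. If $y\in Q_0$ and $z\notin Q_0$, then $t\lesssim K\|y-z\|$.
- **(H2)** If $y,z$ share an $i$-cluster but no $(i+1)$-cluster, where $i<J$, then $r_i\lesssim K\|y-z\|$.
- **(H3)** If $y,z\in E$ share a $J$-cluster, then $r_J\|y-z\|\lesssim K(\nu_y+\nu_z+\|y-z\|^2)$.

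For part 1, put

$$J=\lceil j/2\rceil-1,\qquad K=(\Lambda^2R)^{1/j},\qquad r_i=\Lambda K^{-i},\qquad t=K\Lambda\sigma.$$

Then $K\gg1$ and $r_J^2=K^{j-2J}/R$. Take $\hat\nu_y=\nu_y+r_J^2$ if $j$ is odd, and $\hat\nu_y=\nu_y$ otherwise. By (A2), $\hat\nu_y\lesssim K\nu_y$. If some point lies outside $Q_0$, then $\sigma=1$ and $t=Kr_0$, so (H1) holds. Condition (H2) follows from $r_i=Kr_{i+1}$. Condition (H3) follows from (A2) and

$$r_J\|y-z\|\le KR^{-1/2}\|y-z\|\le K(R^{-1}+\|y-z\|^2).$$

For part 3, put $K=1$, $\hat\nu_y=\nu_y$ and $r_0=\Lambda$. Consider the nonzero distances in $E\cup\{0\}$ that are $\ll r_0$. Let $r_1\gg\dots\gg r_{J-1}$ represent their classes under $\asymp$, with $J=1$ if there are none. Put $r_J=r_{J-1}/\Lambda$ and $j=2J+2$. Lemma 2.6 gives $N_j(n)\le p$. Condition (H2) holds by construction, and (H3) is vacuous because the $J$-clusters are single points. For (H1), let $t$ be the minimum of $\Lambda^2$ and the norms of the points outside $Q_0$.

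*Step 3: a long vector that is bounded on the lattice.* The identity map satisfies (3.3), since the elements of $\mathcal IA_0(E\cap Q_0)$ have norm $\ll1/r_0$. Lemma 3.4 therefore gives $S\subset E\cap Q_0$ with

$$|S|\le p,\qquad A_0(S)=A_0(E\cap Q_0).$$

Let $\phi=\phi_S$. We show by downward induction that, for every $i$-cluster $Q$,

$$|\nabla\phi(x)\cdot v|\lesssim1\qquad(x\in Q,\ v\in A_i(S\cap Q)).\tag{3.8}$$

For $v=b_i(y,z)$, this follows from (2.1). If $v\in A_{i+1}(S\cap Q')[1/r_i]$ for an $(i+1)$-cluster $Q'\subset Q$, take $x'\in Q'$. Then

$$|\nabla\phi(x)\cdot v|\le|\nabla\phi(x')\cdot v|+\|x-x'\|\,\|v\|\lesssim1.$$

This proves (3.8). Put $g=t\nabla\phi(0)/\|\nabla\phi(0)\|$. By (3.7), (3.8) and (H1),

$$\|g\|=t,\qquad g\cdot A_0(E\cap Q_0)\subset\mathcal B.$$

*Step 4: extension to a vector field.* To every $i$-cluster $Q\subset Q_0$ we assign a vector $g_{i,Q}$ with

$$g_{i,Q}\cdot A_i(E\cap Q)\subset\mathcal B,\tag{3.9}$$

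starting from $g_{0,Q_0}=g$. Let $Q'\subset Q$ be an $(i+1)$-cluster, and let $\{a_l\}$ be an orthogonal basis of $A_{i+1}(E\cap Q')$. Obtain $g_{i+1,Q'}$ from $g_{i,Q}$ by deleting its components along those $a_l$ with $\|a_l\|>1/r_i$.

For these indices, $a_l/(r_i\|a_l\|)$ belongs to $A_i(E\cap Q)$, so each deleted component has norm $\lesssim r_i$. The other vectors $a_l$ themselves belong to $A_i(E\cap Q)$, and their inner products are unchanged. Thus (3.9) holds at the next level, and $\|g_{i+1,Q'}-g_{i,Q}\|\lesssim r_i$.

For $x\in Q_0$, let $G(x)$ be the vector assigned to the $J$-cluster of $x$. Put $G=0$ outside $Q_0$. Then $\|G(x)-g_{i,Q}\|\lesssim r_i$ whenever $x\in Q\subset Q_0$. In particular, $\|G(x)\|\asymp t$ on $Q_0$.

We verify (2.2) and (2.3), with a real multiple of $K$ in place of $K$. Let $y,z\in Q_0$ be distinct, and let $i$ be the largest level at which they share a cluster. If $i<J$, then $\|G(y)-G(z)\|\lesssim r_i\lesssim K\|y-z\|$ by (H2). If $i=J$, then $G(y)=G(z)$. When $y,z\in E$, applying (3.9) to $b_i(y,z)$ gives

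$$|G(y)\cdot(y-z)|\lesssim\hat\nu_y+\hat\nu_z+r_i\|y-z\|\lesssim K(\nu_y+\nu_z+\|y-z\|^2)$$

by (H2) or (H3). If exactly one of $y,z$ lies in $Q_0$, both conditions follow from (H1). If neither does, they are trivial.

These finitely many inequalities hold termwise on a set in $\mathcal U$. Lemma 2.4, applied to those terms, gives $t\asymp\|G(0)\|\lesssim K\delta(E)\lesssim K\sigma$. This contradicts (H1). ∎

## 4 Construction of sample sets that attain the loss

In this section, we construct sets of $N_{j+1}(n)$ points in which the removal of any one point costs a factor of order at least $R^{1/j}$.

Let $\tau>0$, and let $K$ be sufficiently large in terms of $n$. Put

$$s_j=K^{(j-1)/2}\sqrt\tau\qquad(j\ge0).$$

Thus $s_{j+2}=Ks_j$, and $s_j^2\ge\tau$ for $j\ge1$. All dimensions and indices below are bounded in terms of $n$, and the constants in $O(\cdot)$ depend only on $n$. In each dimension, fix a smooth function $\chi$ that equals 1 for $\|u\|\le1/4$ and 0 for $\|u\|\ge1/2$. We identify $\mathbb R^d$ with the span of the first $d$ coordinate vectors of any larger space.

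### 4.1 Preliminary: sets that predict one function value

**Definition 4.1.** A *predictor of type $j$* in $\mathbb R^d$ consists of a finite set $X\ni0$ and a point $x^*$, all within distance $O(s_j)$ of the origin, with $x^*\notin X$ if $j\ge1$, such that the following conditions hold.

- **(P1)** If $\psi$ has a 1-Lipschitz gradient and $|\psi|\le\tau$ on $X$, then $|\psi(x^*)|=O(\tau)$. If $j\ge1$, then also $\|\nabla\psi(0)\|=O(s_j)$.
- **(P2)** For each $x\in X$, there is a function $\psi_x$ with an $O(1)$-Lipschitz gradient and $\psi_x(x^*)=K\tau$ that vanishes on $X\setminus\{x\}$ and wherever $|u_1|\ge s_{j+2}/2$.

Its *size* is $|X|+1$.

A predictor of type $j\ge1$ is also of type $j+1$. We start from two elementary examples.

*Type 0, of size 2 in $\mathbb R$.* Take $X=\{0\}$, $x^*=0$ and $\psi_0(u)=s_2^2\chi(u/s_2)$, noting that $s_2^2=K\tau$. This is the only predictor of type 0 that we use.

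*Type 1, of size $d+2$ in $\mathbb R^d$.* Take $X=\{0,s_1e_1,\dots,s_1e_d\}$ and $x^*=-s_1\sum_le_l$. Condition (P1) follows from Taylor's formula and $s_1^2=\tau$. Let $L_x$ be the affine function that equals 1 at $x$ and 0 on the rest of $X$. Its value at $x^*$ is $-1$ or $d+1$. Put

$$\psi_x(u)=K\tau\,\frac{L_x(u)}{L_x(x^*)}\,\chi(u/s_3).$$

On the support of the cutoff, the affine factor has values $O(s_3^2)$ and gradient $O(s_3)$. Hence the Hessian of $\psi_x$ is $O(1)$, and (P2) holds.

We now place several copies of a predictor along a line, and move the predicted point of each copy into a new direction. Given a predictor of type $j$ in $\mathbb R^d$ and an integer $q\ge1$, put $s=s_{j+2}$, $h=\tau/s$ and

$$Y=\bigcup_{l=1}^q\Big(lse_1+\big(X\cup\{x^*+he_{d+l}\}\big)\Big)\subset\mathbb R^{d+q}.\tag{4.1}$$

The first coordinates in the $l$-th copy are $ls+O(s/K)$. Hence $|Y|=q(|X|+1)$. Since $h\le s$, all points of $Y$ have norm $O(s)$.

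**Lemma 4.1.** *The set (4.1) has the following properties.*

1. *If $\psi$ has a 1-Lipschitz gradient and $|\psi|\le\tau$ on $Y$, then $\|\nabla\psi(0)\|=O(s)$, provided that $j\ge1$, or $q\ge2$, or $|\psi(0)|\le\tau$.*
2. *For each $y$ in the $l$-th copy, there is a function $\theta_y$ with an $O(1)$-Lipschitz gradient such that $Ksu_{d+l}-\theta_y(u)$ vanishes on $Y\setminus\{y\}$. The function $\theta_y$ depends only on $u_1,\dots,u_d$ and vanishes wherever $|u_1-ls|\ge s/2$.*

**Proof.** Applying (P1) to the $l$-th copy gives $|\psi(lse_1+x^*)|=O(\tau)$. We also have $|\psi(lse_1+x^*+he_{d+l})|\le\tau$. By the mean value theorem and the Lipschitz condition,

$$|\partial_{d+l}\psi(0)|=O(\tau/h+s)=O(s).$$

If $j\ge1$, then (P1) bounds the first $d$ partial derivatives at $se_1$, and they are $O(s)$ at the origin. If $j=0$, then $d=1$, and the proviso gives two points of the first axis, a distance $s$ apart, at which $|\psi|\le\tau$. Hence $|\partial_1\psi(0)|=O(\tau/s+s)=O(s)$. This proves part 1.

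On $Y$, the function $Ksu_{d+l}$ vanishes except at the moved point of the $l$-th copy, where it equals $Ksh=K\tau$. If $y$ is that point, take $\theta_y=0$. If $y=lse_1+x$ with $x\in X$, take $\theta_y(u)=\psi_x(u_1-ls,u_2,\dots,u_d)$. Part 2 then follows from (P2). ∎

**Lemma 4.2.** *For $j\ge1$ and $k\ge2$, there is a predictor of type $j$ and size $N_j(k)$ in $\mathbb R^{k-1}$.*

**Proof.** We first show that a predictor $(X,x^*)$ of type $j\ge0$ in $\mathbb R^d$ yields a predictor of type $j+2$ in $\mathbb R^{d+q}$ whose size is $q+1$ times as large. With the notation of (4.1), take

$$X'=X\cup Y,\qquad x'^*=x^*+h\sum_{l=1}^qe_{d+l}.$$

These points have norm $O(s)$. Moreover, $x'^*\notin X'$ and $|X'|+1=(q+1)(|X|+1)$.

Let $\psi$ have a 1-Lipschitz gradient and satisfy $|\psi|\le\tau$ on $X'$. Since $0\in X$, Lemma 4.1 gives $\|\nabla\psi(0)\|=O(s)$. Hence

$$|\psi(x'^*)|\le|\psi(x^*)|+O(sh)=O(\tau),$$

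which proves (P1).

For (P2) with $x\in X$, use the old function $\psi_x$, taken to be independent of the new coordinates. It vanishes on $Y$ and equals $K\tau$ at $x'^*$. For $y$ in the $l$-th copy in $Y$, use

$$Ksu_{d+l}\,\chi\big(u/(Ks)\big)-\theta_y(u).$$

Its gradient is $O(1)$-Lipschitz, and it vanishes wherever $|u_1|\ge Ks/2=s_{j+4}/2$. The cutoff equals 1 on $X'\cup\{x'^*\}$, and $\theta_y$ vanishes on $X\cup\{x'^*\}$. Thus the function vanishes on $X'\setminus\{y\}$ and equals $K\tau$ at $x'^*$.

The lemma now follows from (1.3). The elementary predictor of type 1 gives the size $k+1$ for $j=1,2$. For $k\ge3$, the predictor of type 0 with $q=k-2$ gives type 2 and size $2k-2$. Finally, a predictor of type $j$ and size $N_j(k')$ in $\mathbb R^{k'-1}$ gives type $j+2$ and size $(k-k'+1)N_j(k')$ in $\mathbb R^{k-1}$. For $k'<k$ take $q=k-k'$, and for $k'=k$ keep the same predictor. ∎

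### 4.2 Proof of the lower bound

**Proof of part 2 of Theorem 3.1.** Let $N_j(n)\le p<N_{j+1}(n)$. Choose $\tau=K^{-j}$, so that $s_{j+1}=1$. We apply (4.1) to a predictor of type $j-1$, chosen as follows.

- If $j=1$, then $N_2(n)>N_1(n)$, so $n\ge4$ and $N_2(n)=2(n-1)$. Take the predictor of type 0 and $q=n-1$.
- If $j\ge2$, choose $k$ with $N_{j+1}(n)=(n-k+1)N_{j-1}(k)$. Take the predictor of size $N_{j-1}(k)$ in $\mathbb R^{k-1}$ and $q=n-k+1$.

In both cases $s=1$, $Y\subset\mathbb R^n$ and $|Y|=N_{j+1}(n)>p$. Let $E=Y-e_1$, which contains the origin, and give every point the accuracy $\tau$. By part 1 of Lemma 4.1 and the Lipschitz condition, there is $C_1=C_1(n)$ with

$$\delta(E)\le C_1,\qquad E\subset B(0;C_1).$$

A subset $S$ with at most $p$ points omits $y-e_1$ for some $y\in Y$. By part 2 of Lemma 4.1, the function

$$\phi(u)=c\big(Ku_{d+l}-\theta_y(u+e_1)\big)$$

vanishes on $S$ and has a 1-Lipschitz gradient for a suitable $c$. Its derivative in the direction $e_{d+l}$ is $cK$. Hence $\delta_p(E)\ge cK$.

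Given a large $R$, choose $K=(R/C_1^2)^{1/j}$. This proves the assertion for $\Delta=C_1$, and scaling gives it for every $\Delta$. ∎

**Remark 4.1.** The set (1.2) is $Y$ for $n=3$ and $j=2$. The lower bound concerns the information in the retained values, so by Proposition 2.1 no choice of model class can avoid it.

## 5 The flattest model compatible with pointwise errors

Kurokawa [11, Section 4] chooses a quadratic model of least curvature among those that fit the data within their accuracies. We consider the analogous quantity for general models, in the form used in [7]. For positive accuracies and arbitrary values $\hat f_y$, put

$$\mu(S)=\inf\big\{M>0:\text{ some }m\text{ with an }M\text{-Lipschitz gradient has }|m(y)-\hat f_y|\le M\nu_y\text{ on }S\big\}.$$

Let $\mu_p(E)$ be the maximum of $\mu(S)$ over $S\subset E$ with $|S|\le p$. The finiteness principle says that $\mu(E)\le C\mu_p(E)$ when $p$ is large enough. We can now give the sharp form of its failure for smaller $p$.

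**Theorem 5.1.** *Let $E\subset B(0;\Delta)\subset\mathbb R^n$ be a sample set satisfying (A2) with $R\ge1$. If $N_j(n+1)\le p<N_{j+1}(n+1)$, then, for all values $\hat f_y$,*

$$\mu(E)\le CR^{1/j}\mu_p(E).$$

*For every $R$ sufficiently large in terms of $n$, some such data have $\mu(E)>0$ and $\mu(E)\ge cR^{1/j}\mu_p(E)$. If $p\ge3\cdot2^{n-1}$, then $\mu(E)\le C\mu_p(E)$.*

**Proof.** For the upper bounds, assume that $\mu(E)>0$. Passing to the affine hull of $E$ does not change any $\mu(S)$, because functions can be restricted to the hull or extended by orthogonal projection. Since $N_j(k)$ is nondecreasing in $k$, we may assume that $E$ affinely spans $\mathbb R^n$.

For small $\eta>0$, lift each $S\subset E$ to

$$S_\eta=\{(y,\eta\hat f_y):y\in S\}\subset B(0;2\Delta)\subset\mathbb R^{n+1},$$

keeping the accuracies. If $(m,M)$ is admissible in the definition of $\mu(S)$, then the function $(x,u)\mapsto(u/\eta-m(x))/M$ belongs to $\Phi(S_\eta)$. Therefore

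$$\delta(S_\eta)\ge\frac1{\eta\,\mu(S)}.\tag{5.1}$$

Conversely, let $\phi\in\Phi(E_\eta)$ and $a=\partial_{n+1}\phi(0)$. For small $\eta$, the mean value theorem gives

$$|\phi(y,0)+\eta a\hat f_y|\le\nu_y+2\Delta\eta|\hat f_y|\le2\nu_y\qquad(y\in E).$$

If $a\ne0$, the model $-\phi(\cdot,0)/(\eta a)$ shows that $\mu(E)\le2/(\eta|a|)$. Thus $\eta|a|\le2/\mu(E)$ in all cases. It follows that the values $\phi(y,0)$ are bounded independently of $\eta$ and $\phi$. Since $E$ affinely spans $\mathbb R^n$, so are the first $n$ partial derivatives of $\phi$ at the origin. Hence, for small $\eta$,

$$\delta(E_\eta)\le\frac3{\eta\,\mu(E)}.\tag{5.2}$$

The set $E_\eta$ satisfies Assumption 2.1 with $2\Delta$ and $4R$ in place of $\Delta$ and $R$. Theorem 3.1 in dimension $n+1$, together with (5.1) and (5.2), gives both upper bounds.

For the lower bound, put $\tau=K^{-j}$, and take a predictor $(X,x^*)$ of type $j+1$ and size $N_{j+1}(n+1)>p$ in $\mathbb R^n$. The set $E=X\cup\{x^*\}$ lies in a ball $B(0;C_1)$. Let all accuracies be $\tau$, and let the data be 0 on $X$ and $K\tau$ at $x^*$.

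If $(m,M)$ is admissible for $E$, then (P1) applied to $m/M$ gives $K\tau\le CM\tau$. Thus $\mu(E)\ge cK$. Every proper subset is interpolated by the zero function or by one of the functions $\psi_x$, so $\mu_p(E)\le C$. Taking $K=(R/C_1^2)^{1/j}$ and scaling completes the proof. ∎

## 6 Concluding Remarks

We have determined, in each fixed dimension, the order of the worst-case loss caused by certifying a fully-linear model from at most $p\ge n+1$ stored points. If no stored value is much more accurate than the rule $\nu\approx\Delta^2$ requires, then $R$ is bounded, and $n+1$ points lose only a constant factor. In the plane, three points always suffice. In higher dimensions, surplus accuracy can carry gradient information that no small subset retains, and the recursion (1.3) gives the exact sizes at which the exponent improves.

The results concern the worst case over all sample sets. We have not shown that a particular trust-region method generates the sets of Section 4. The proof of the upper bound also gives no explicit value for its constant, whose dependence on $n$ remains to be studied. Other open questions are whether a suitable subset can be selected in time polynomial in $n$ and $|E|$, and what the corresponding exponents are for fully-quadratic models.
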